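# MLE$^m$

Claude

*Autonomous unpublished manuscript*

### Optimal Oracle-Efficient Regret for Smoothed Sequential Probability Assignment

**Abstract.** Against a smoothed adversary, Bayesian mixtures have logarithmic regret under log loss. Bhatt, Haghtalab and Shetty (2023) obtained regret of order $T^{4/5}$ from a maximum likelihood oracle alone, and left open whether such an oracle can give the logarithmic rate. We show that it cannot, and we determine the optimal rate. Averaging the likelihoods of two perturbed fits gives regret $\tilde O(\sqrt{dT/\sigma})$ for pseudo-dimension $d$ and smoothness $\sigma$. No learner making polynomially many oracle calls improves on this by more than logarithmic factors. If the oracle also accepts negative weights, the optimal rate is $d^{2/3}(T/\sigma)^{1/3}$ up to logarithmic factors, and two fits again attain it.

## 1 INTRODUCTION

Two forecasters share a model, a data stream and a maximum likelihood routine. The first adds random fake examples to the data, fits once, and reports the fit. The second does this twice and reports the average. As Table 1 shows, the second forecaster uses the routine essentially as well as any efficient procedure can.

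| Access to the model | Best earlier rate known to us | Average of two fits | Lower bound |
|---|---|---|---|
| Maximum likelihood oracle | $T^{4/5}$ | $\tilde O(\sqrt{dT/\sigma})$ | $\Omega(\sqrt{dT/\sigma})$ |
| Oracle with signed weights | $T^{1/2}$ (Lipschitz losses) | $\tilde O(d^{2/3}(T/\sigma)^{1/3})$ | $\tilde\Omega(d^{2/3}(T/\sigma)^{1/3})$ |

*Table 1: Expected regret over $T$ rounds. Parameter ranges are given in Theorems 1–3.*

Fake examples are an old device. Laplace's rule of succession, the Bayesian forecast for a coin, is the maximum likelihood estimate after adding one fake head and one fake tail. For a coin, an optimizer can therefore do the work of an integral.

For richer models we often have a good optimizer and no way to integrate. Bhatt et al. (2023) asked how well one can forecast in that situation when the contexts are mildly random. Their algorithm left a gap between $T^{4/5}$ and the statistically optimal $\log T$.

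We resolve the question with an idea from the PAC$^m$-Bayes work of Morningstar, Alemi and Dillon (2022). They score a distribution over models by the log of the average likelihood of $m$ draws, in place of the average log-likelihood. Our observation is that the resulting saving pays for the instability of a perturbed maximum likelihood fit. Our contributions are:

1. We introduce MLE$^m$, which averages $m\ge2$ perturbed fits, and bound its regret for arbitrary labels.
2. We prove a matching lower bound for every learner that makes polynomially many maximum likelihood calls.
3. We prove matching bounds for the stronger oracle with signed weights, which separates the two oracles.

## 2 REGRET AND ORACLES

A *model* is a class $\mathcal F$ of functions $f:\mathcal X\to[\alpha,1-\alpha]$ with $0<\alpha\le1/4$. The value $f(x)$ is the probability assigned to the label $y=1$. For $z=(x,y)$ write
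$$\ell_f(z)=-y\log f(x)-(1-y)\log(1-f(x))\in[0,B],\qquad B=\log(1/\alpha).$$
For a multiset $S$, let $\ell_f(S)=\sum_{z\in S}\ell_f(z)$. The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,r):f(x)\ge r\}$. It is at most $\log_2|\mathcal F|$.

The learner can sample from a base distribution $\mu$ on $\mathcal X$. In round $t$, an adversary who knows the past picks a distribution $P_t\le\mu/\sigma$, and a context $x_t\sim P_t$ is shown. The learner forecasts $\hat p_t$, and then the label $y_t$ is shown.

The label may depend arbitrarily on the past and on $x_t$, but not on the learner's fresh randomness in round $t$. We call the adversary *reactive* if the label may also depend on $\hat p_t$. With $S_t=\{z_1,\dots,z_t\}$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[-y_t\log\hat p_t-(1-y_t)\log(1-\hat p_t)\big]-\min_{f\in\mathcal F}\ell_f(S_T).$$

The learner reaches $\mathcal F$ through one of two oracles.

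- The **MLE oracle** maps a multiset $S$ to a minimizer of $\ell_f(S)$.
- The **signed oracle** maps a pair $(S,S')$ to a minimizer of $\ell_f(S)-\ell_f(S')$.

Ties are broken by an arbitrary fixed rule. We assume that minima are attained and that all selections and suprema are measurable.

## 3 PERTURBED MAXIMUM LIKELIHOOD

Let $\nu$ be the law of a context from $\mu$ with a fair coin as its label. Let $\Pi$ consist of a Poisson$(n)$ number of independent draws from $\nu$. In round $t$, a *perturbed fit* $\hat f$ is the MLE oracle's answer to $S_{t-1}+\Pi$. Forecasting $\hat f(x_t)$ is the method of Bhatt et al. (2023). With the signed oracle, a perturbed fit is the answer to $(S_{t-1}+\Pi,\Pi')$, where $\Pi'$ is an independent copy of $\Pi$.

Fix the past. Let $\hat f^{+z}$ be the fit when $z$ is added to $\Pi$, and define
$$a(z)=\mathbb E\,\ell_{\hat f}(z),\qquad a^+(z)=\mathbb E\,\ell_{\hat f^{+z}}(z),\qquad V(z)=\operatorname{Var}\ell_{\hat f}(z).\tag{1}$$
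In the language of Morningstar et al., $a$ is an *inferential* loss: it scores one draw at a time. The quantity $a^+$ is the loss of a fit that has already seen the answer.

The usual analysis pays $a-a^+$ in every round. This gap can be large only when the fit is uncertain, that is, when $V$ is large. Can the same uncertainty be made to lower the loss?

## 4 MLE$^m$

In round $t$, **MLE$^m$** draws independent perturbed fits $\hat f_1,\dots,\hat f_m$ and forecasts
$$\hat p_t=\frac1m\sum_{j=1}^m\hat f_j(x_t).$$
Its loss is the multisample *predictive* loss
$$\ell^{(m)}(z)=-\log\frac1m\sum_{j=1}^m e^{-\ell_{\hat f_j}(z)}.$$

**Theorem 1.** *Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$. Let $n\ge1$, $m\ge2$ and $D=d\log(1+2n)$. Then MLE$^m$ satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{54BDT}{\sigma n}+\begin{cases}Bn&\text{with the MLE oracle,}\\ 5B\sqrt{nD}&\text{with the signed oracle.}\end{cases}$$
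*Against a reactive adversary the same bounds hold with an additional term $20BT/m$.*

*Proof.* See Appendix B.1. *Sketch:* averaging lowers the expected loss by $V/(5B)$. An offset generalization bound on the fake examples shows that $a-a^+$ exceeds $V/(10B)$ by only $O(BD/n)$ on average. ∎

The choices $n=\sqrt{dT/\sigma}$ and $n=d^{1/3}(T/\sigma)^{2/3}$ give the two rates in Table 1, where $\tilde O$ hides $B$ and logarithms. Two oracle calls per round suffice. Against a reactive adversary, $m=T$ gives the same rates.

## 5 A TOY EXAMPLE WITH TWO FORECASTS

Let $\mathcal F$ contain only the constants $1/4$ and $3/4$, and let the labels be fair coin flips. The model is misspecified, and either constant has expected loss $\frac12\log\frac{16}3$ per round. In hindsight, one of them beats this total by $\frac12\log3$ times the absolute difference between the two label counts. Every learner that reports a single member of $\mathcal F$ therefore has expected regret of order $\sqrt T$.

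Now suppose a perturbed fit equals $3/4$ with probability $\pi$. Two fits disagree with probability $2\pi(1-\pi)$, and their average is then $1/2$. Averaging saves $\pi(1-\pi)\log\frac43$ in expectation.

The saving is largest when the two constants are nearly tied, which is also when one more label can change the fit. In particular, the $T^{1/3}$ rate of Theorem 1 is impossible with $m=1$.

## 6 RELATED WORK

The closest work is Bhatt et al. (2023), from which we take the problem and the single-fit algorithm. Smoothed adversaries go back to Rakhlin et al. (2011) and Haghtalab et al. (2021), and our telescoping argument to Kalai and Vempala (2005). Poisson perturbations, and the link between stability and generalization on the fake examples, come from Haghtalab et al. (2022). That paper and Block et al. (2022) obtain $\sqrt T$ regret for convex Lipschitz losses with signed oracles. Block et al. (2024) obtain $\sqrt T$ error for unperturbed least squares with a well-specified model.

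The multisample loss is that of Morningstar et al. (2022), who build on Burda et al. (2016) and on the second-order Jensen bound of Masegosa (2020). Related uses of curvature appear in Q-aggregation (Dai et al., 2012), offset Rademacher complexity (Liang et al., 2015) and midpoint losses (van der Hoeven et al., 2023). Saad and Blanchard (2023) obtain constant regret by averaging two sampled experts, but they maintain a weight for every expert.

The oracle lower bounds of Block et al. (2022) and Haghtalab et al. (2022) adapt Hazan and Koren (2016). They exclude running times below a fixed power of $1/\sigma$. Ours apply at $\sigma=1/2$, and to learners making superpolynomially many calls.

## 7 LOWER BOUNDS

A *black-box learner* knows $\mathcal X$, $\mu$ and all parameters, and has unlimited computation. It reaches $\mathcal F$ only through at most $Q\ge1$ oracle calls in total.

We strengthen both oracles. A query may put arbitrary real weights on examples, nonnegative in the MLE case, and the oracle returns the whole table of a minimizer. An *instance* consists of a class, an oracle for it, and a $\sigma$-smooth adversary.

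**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $\sigma\le1/2$ and*
$$C\log^3(T)\log(QT)\le d\le c\,\sigma T.$$
*For every black-box learner with an MLE oracle, there is an instance with $|\mathcal F|\le2^d$ and $\alpha=1/T$ on which*
$$\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{dT/\sigma}.$$

**Theorem 3.** *For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. Let $T\ge C_\eta$, $\sigma\le1/2$, $T^\eta\le d\le\sigma T^{1-\eta}$ and $Q\le e^{\sqrt d}$. For every black-box learner with a signed oracle, there is an instance with $|\mathcal F|\le2^d$ and $\alpha=1/4$ on which*
$$\mathbb E\,\mathrm{Reg}_T\ge d^{2/3}(T/\sigma)^{1/3}(\log T)^{-C_\eta}.$$

*Proof.* See Appendices B.2 and B.3. *Sketch:* the adversary reveals a random target along the leaves of a tree. Any function that describes a later part of the tree also carries secret random signs there. These make it fit the learner's query no better than an uninformative decoy. ∎

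On these classes the Bayesian mixture has regret at most $d\log2$. The labels are well-specified, so the polynomial regret is caused entirely by oracle access.

Bhatt et al. single out the *two-level classes* $\{x\mapsto q_{g(x)}:g\in\mathcal G,\ q_{-1},q_1\in[\alpha,1-\alpha]\}$, where $\mathcal G$ is a VC class of sign-valued functions. Logarithmic regret fails for these too.

**Corollary 1.** *The bound of Theorem 3 holds for two-level classes with $|\mathcal G|\le2^d$ and any $\alpha\le1/4$, if each query consists of at most $Q$ examples.*

## 8 CONCLUSION

Moving an average inside the logarithm turns the randomness of a perturbed fit into a saving, and that saving covers the fit's instability. The resulting forecaster attains the best regret available from polynomially many oracle calls, up to logarithmic factors. The optimal exponent of $T$ is $1/2$ for maximum likelihood and $1/3$ with signed weights.

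---

# Supplementary Material

## A FAQ

### A.1 What if the model outputs probabilities near 0 or 1?

Clip it to $[1/T,1-1/T]$. This raises the best cumulative loss by at most 2, does not raise the pseudo-dimension, and gives $B=\log T$. The oracle is then the oracle for the clipped class.

### A.2 What do the lower bounds leave open?

They concern black-box access with a tie-breaking rule of our choosing, so they do not exclude fast algorithms for an explicitly given class. They require $d$ to grow with $\log Q$, and they do not cover i.i.d. contexts ($\sigma=1$). For the subfamily of two-level classes with an MLE oracle, we show only that the exponent lies in $[1/3,1/2]$.

## B Proofs

The four lemmas used below are proved in Appendix B.4.

### B.1 MLE$^m$ Theory

**Proof of Theorem 1.** Put $\gamma=1/(10B)$. Define
$$\Phi_t=\mathbb E_{\Pi,\Pi'}\min_f\big[\ell_f(S_t)+\ell_f(\Pi)-\ell_f(\Pi')\big],$$
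where $\Pi'$ is empty in the MLE case.

The minimum defining $\Phi_t$ is attained by the round-$t$ fit $\hat f^{+z_t}$. Removing the term $z_t$ from its objective leaves at least the minimum defining $\Phi_{t-1}$. Hence $\Phi_t-\Phi_{t-1}\ge a^+(z_t)$, and
$$\ell^{(m)}(z_t)\le\Phi_t-\Phi_{t-1}+\big[\ell^{(m)}-a+\gamma V\big](z_t)+\big[a-a^+-\gamma V\big](z_t).\tag{2}$$

Condition on the past. Since $z_t$ is independent of the fresh fits, Lemma 1 shows that the first bracket has nonpositive expectation. For a reactive adversary, bound that bracket by the sum of its positive parts at $(x_t,0)$ and $(x_t,1)$. By Lemma 1 this sum has expectation at most $20B/m$.

Bound the second bracket by the sum of its positive parts over both labels. By smoothness and Lemma 2, its expectation is at most
$$\frac2\sigma\int(a-a^+-\gamma V)_+\,d\nu\le\frac{54BD}{\sigma n}.$$

Now sum (2) over $t$. With the MLE oracle, $\Phi_T\le\min_f\ell_f(S_T)+Bn$ and $\Phi_0\ge0$. With the signed oracle, $\Phi_T\le\min_f\ell_f(S_T)$, and $\Phi_0\ge-5B\sqrt{nD}$ by Lemma 2. ∎

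### B.2 The Hard Instance

**The domain.** Fix integers $K\ge2$ and $L,b\ge1$, and a number $\rho\in(0,1)$. Take a complete $K$-ary tree of depth $L$, and number its $J=K^L$ leaves from left to right. Place $\lceil b\rho^{-L}\rceil$ ordered points in each leaf, for a total of $N$ points. Let $I_u$ be the set of points below node $u$, and let $p(u)$ be the parent of $u$.

The context space consists of these points, each of $\mu$-mass $1/(2N)$, and a point $\star$ of mass $1/2$. A vector $g\in\{-1,0,1\}^N$, extended by $g(\star)=1$, encodes the function $f_g=\frac12+(\frac12-\alpha)g$.

**The target.** Draw the following variables independently:

- for each non-root node $u$ and each $x\in I_u$, a uniform sign $\zeta_u(x)$ and a Bernoulli$(\rho)$ bit $\xi_u(x)$;
- for each point $x$, a uniform sign $\omega(x)$.

The *variables inside $u$* are $\zeta_v$ and $\xi_v$ for $v$ equal to or below $u$, together with $\omega$ on $I_u$.

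A point $x\in I_u$ is *free at $u$* if $\xi_v(x)=1$ for every non-root $v$ on the path to $u$, including $u$. It is *locked at $u$* if it is free at $p(u)$ but not at $u$. Let $s_u(x)$ be the product of $\zeta_v(x)$ along the same path. At the root, every point is free and $s=1$.

Let $A_j$ consist of the first $b$ points that are free at leaf $j$, or all of them if there are fewer. For $x$ in leaf $j$, define
$$g^*(x)=\begin{cases}s_u(x)&\text{if $x$ is locked at some node }u,\\ s_j(x)\omega(x)&\text{if }x\in A_j,\\ s_j(x)&\text{otherwise.}\end{cases}$$

**The class.** Fix a nonempty set of *decoys* $\mathcal H\subseteq\{-1,0,1\}^N$. Let $R_u$ be the set of points of $I_u$ that are free at $p(u)$. Let $U_j$ be the set of all right siblings of nodes on the path to leaf $j$. Then $|U_j|\le LK$, and the sets $I_u$ for $u\in U_j$ partition the points in leaves after $j$.

Let $\mathcal G_j$ consist of all $g$ such that:

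- $g$ takes arbitrary signs on $A_j$;
- for each $u\in U_j$, there is $h_u\in\mathcal H$ with $g=s_{p(u)}h_u$ on $R_u$;
- $g=g^*$ everywhere else.

Put $\mathcal G=\bigcup_j\mathcal G_j$ and $\mathcal F=\{f_g:g\in\mathcal G\}$. Then $g^*\in\mathcal G_J$, and
$$\log_2|\mathcal G|\le\log_2J+b+LK\log_2|\mathcal H|.\tag{3}$$
The sets $\mathcal G_1,\dots,\mathcal G_j$ do not depend on the variables inside any $u\in U_j$, nor on $\omega$ in leaf $j$.

**The oracle.** A query asks for a maximizer of a weighted log-likelihood, which has the form $W(g)=\sum_xW_x(g(x))$. The oracle finds the least $j$ for which $\mathcal G_j$ contains a maximizer, and returns the lexicographically first maximizer in $\mathcal G_j$.

Let $\mathcal E_u$ be the set of restrictions to $R_u$ of members of $\mathcal G_i$, over all leaves $i$ in the subtree of $u$. The definitions give three facts.

- **(E1)** The restriction of $g^*$ belongs to $\mathcal E_u$. To see this, take the last leaf in the subtree.
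- **(E2)** Every member of $\mathcal E_u$ equals $s_u$ on the points locked at $u$.
- **(E3)** The set $\{\zeta_ug:g\in\mathcal E_u\}$ does not depend on $\zeta_u$. Indeed, each value $g(x)$ is either an arbitrary sign or contains exactly one factor $\zeta_u(x)$.

Call $u$ *hidden from $W$* if some $s_{p(u)}h$ with $h\in\mathcal H$ scores at least as much on $R_u$ as every member of $\mathcal E_u$.

**Proposition 1.** *Suppose $\sigma\le1/2$ and $\lfloor T/J\rfloor\ge\max\{b,2\sigma N\}$. Suppose also that, for every non-root $u$, every value of the variables not inside $u$, and every admissible query $W$, the node $u$ is hidden from $W$ with probability at least $1-\delta$. Then every black-box learner has, on some instance,*
$$\mathbb E\,\mathrm{Reg}_T\ge Jb/32-2TQLK\delta.$$

*Proof.* **Step 1: later functions never win.** Suppose every $u\in U_j$ is hidden from $W$. We claim that
$$\max_{\mathcal G_j}W\ge\max_{\mathcal G_i}W\qquad\text{for all }i>j.\tag{4}$$
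Take $g\in\mathcal G_i$, where $i$ lies in the subtree of $u_0\in U_j$. Outside $\bigcup_{u\in U_j}R_u$ we have $g=g^*$. If $u\in U_j$ is to the right of $u_0$, then $u\in U_i$, so $g$ already has decoy form on $R_u$. For every other $u\in U_j$, the restriction of $g$ to $R_u$ lies in $\mathcal E_u$, by definition or by (E1).

Replace each of these restrictions by a decoy that scores at least as much. The result lies in $\mathcal G_j$, which proves (4).

**Step 2: the adversary.** Use $J$ phases of length $\tau=\lfloor T/J\rfloor$. In phase $j$, each point of $A_j$ has probability $1/\tau$, and $\star$ has the remaining probability. Leftover rounds show $\star$ and count as part of phase $J$. The hypotheses make these distributions valid and $\sigma$-smooth.

Labels are drawn from $f^*=f_{g^*}$. By Pinsker's inequality,
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb EY,\qquad Y=2\sum_t\big(\hat p_t-f^*(x_t)\big)^2\in[0,2T].$$

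**Step 3: an ideal game.** Consider the game in which, during phase $j$, the oracle searches only $\mathcal G_1\cup\dots\cup\mathcal G_j$. Its transcript through phase $j$ does not depend on the variables inside the nodes of $U_j$. By (4), each of its queries would receive a different answer from the true oracle with probability at most $LK\delta$. Under shared randomness, the two games therefore coincide with probability at least $1-QLK\delta$.

In the ideal game, the forecast at the first appearance of $x\in A_j$ is independent of $\omega(x)$. That round contributes at least $2(\frac12-\alpha)^2\ge1/8$ to $Y$ in conditional expectation.

Each point of $A_j$ appears in its phase with probability $1-(1-1/\tau)^\tau\ge1/2$. The number of free points in a leaf is binomial with mean at least $b$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $\mathbb E|A_j|\ge b/2$.

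Hence $\mathbb EY\ge Jb/32$ in the ideal game. Passing to the true game costs at most $2TQLK\delta$. Some realization of the instance attains the average. ∎

### B.3 Choosing the Parameters

Throughout, $b=\lfloor d/2\rfloor$.

**Proof of Theorem 2.** For small $c$ and large $C$, the hypotheses force $T\ge2^{10}$ and $T/(\sigma b)\ge2^{14}$. Take $K=2$, and let $J=2^L$ be the largest power of two with
$$J\le2^{-6}\sqrt{T/(\sigma b)}.$$
Then $J\ge2$ and $2^{-7}\sqrt{bT/\sigma}\le Jb\le T/2$.

Put $\epsilon=4/\log_2(T/4)\le1/2$ and $\rho=1-\epsilon$. Since $L\le\log_2T$, we have $\epsilon L\le5$, and so $\rho^L\ge4^{-\epsilon L}\ge2^{-10}$. It follows that $N\le2^{10}Jb\le T^2$ and
$$\max\{b,2\sigma N\}\le T/(2J)\le\lfloor T/J\rfloor.$$

Use the decoys of Lemma 3 with $\Delta=\lceil16\epsilon^{-1}\log(4QT^4)\rceil$. Then $2TQLK\delta\le1$. Since $|\mathcal H|\le(2N+1)^\Delta$, inequality (3) gives
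$$\log_2|\mathcal G|\le d/2+O\big(\log^3(T)\log(QT)\big)\le d.$$
Proposition 1 gives regret at least $Jb/32-1\ge c\sqrt{dT/\sigma}$. ∎

**Proof of Theorem 3.** All estimates hold for $T$ large in terms of $\eta$. Note that $1/\sigma\le T$. Put
$$L=\lceil4/\eta\rceil,\qquad\lambda=2\log_2T,\qquad\kappa=\lceil6656L\lambda\rceil.$$
Let $K$ be the largest integer with $K^{3L}\le T/(4\sigma b\kappa^L)$. Since $T^\eta\le T/(\sigma b)\le T^2$, we have $2\le K\le T^{\eta/6}\le d^{1/6}$.

Take $\rho=1/(\kappa K)$, so that $N=b\kappa^LJ^2$. The choice of $K$ gives $2\sigma N\le T/(2J)$, and hence $\log_2(2N)\le\lambda$. It also gives $(Jb)^3\le b^2T/(4\sigma)\le T^3/8$. The first hypothesis of Proposition 1 follows.

Use the decoys of Lemma 4 with
$$r=\Big\lfloor\frac d{26LK\lambda}\Big\rfloor\ge\frac d{52LK\lambda},\qquad k=4\sqrt d.$$
By (3), $\log_2|\mathcal G|\le b+13LKr\lambda\le d$. We also have $\rho\le r/(128d)$, $1024k\le d$, and $\sqrt{dk}=2d^{3/4}\le r\le d$. Lemma 4 therefore applies with $\delta=4e^{-4\sqrt d}$, and
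$$2TQLK\,(4Q+1)^2\,\delta\le1.\tag{5}$$
Finally, $J\ge2^{-L}\big(T/(4\sigma b\kappa^L)\big)^{1/3}$. The bound $Jb/32-1$ from Proposition 1 proves the theorem. ∎

**Proof of Corollary 1.** Use the same $\mathcal G$ and the same adversary. For fixed levels $q$, a query's score is an affine function of
$$\pi(g)=\Big(\sum_xw(x,0)g(x),\ \sum_xw(x,1)g(x)\Big)\in\mathbb Z^2\cap[-Q,Q]^2,$$
where $w$ counts the query's examples with their signs. The score maximized over $q$ is therefore convex in $\pi(g)$. The oracle selects $g$ by the earlier rule, and then selects $q$ by a fixed rule depending only on $g$ and the query.

The convex hull of $\pi(\mathcal G_j)$ is an intersection of half-planes whose normals lie in $\mathbb Z^2\cap[-2Q,2Q]^2$. Suppose every node of $U_j$ is hidden from all $(4Q+1)^2$ corresponding linear scores. By (4), this hull contains $\pi(\mathcal G_i)$ for every $i>j$. By convexity, the true and ideal oracles then agree.

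The proof of Proposition 1 thus applies with $(4Q+1)^2\delta$ in place of $\delta$, and (5) completes the argument. ∎

### B.4 Lemmas

The first two lemmas use the notation (1), with $\gamma=1/(10B)$.

**Lemma 1 (Multisample Saving).** *For every $z$ and every $m\ge2$,*
$$\mathbb E\,\ell^{(m)}\le a-2\gamma V\qquad\text{and}\qquad\mathbb E\big(\ell^{(m)}-a+\gamma V\big)_+\le10B/m.$$

*Proof.* Write $\ell_i=\ell_{\hat f_i}(z)$ and
$$\ell_{ij}=-\log\frac{e^{-\ell_i}+e^{-\ell_j}}2=\frac{\ell_i+\ell_j}2-\log\cosh\frac{\ell_i-\ell_j}2.$$
The average of $m$ likelihoods is the average of all their pairwise averages. Jensen's inequality therefore gives $\ell^{(m)}\le U:=\binom m2^{-1}\sum_{i<j}\ell_{ij}$.

For $s\ge0$ we have $\tanh s\ge s/(1+s)$. Integrating gives $\log\cosh s\ge s^2/(2+2|s|)$. Since $|\ell_i-\ell_j|\le B$ and $B\ge4/3$,
$$\mathbb EU\le a-\frac{2V}{8+4B}\le a-2\gamma V.$$

The second claim is trivial if $V=0$, so assume $V>0$. Because $\ell_{12}$ lies between $\ell_1$ and $\ell_2$, we have $\operatorname{Var}\ell_{12}\le\mathbb E(\ell_{12}-a)^2\le2V$. A U-statistic of order two has variance at most $2/m$ times that of its kernel (Hoeffding, 1948), so $\operatorname{Var}U\le4V/m$. Using $(s-r)_+\le s^2/(4r)$ for $r>0$,
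$$\mathbb E\big(\ell^{(m)}-a+\gamma V\big)_+\le\mathbb E(U-\mathbb EU-\gamma V)_+\le\frac1{\gamma m}.\qquad∎$$

**Lemma 2 (Offset Stability).** *For every past and either oracle,*
$$\int(a-a^+-\gamma V)_+\,d\nu\le\frac{27BD}n.$$
*Moreover, $\mathbb E\sup_f[\ell_f(\Pi')-\ell_f(\Pi)]\le5B\sqrt{nD}$ for independent copies $\Pi,\Pi'$.*

*Proof.* Let $Z=\{a-a^+-\gamma V>0\}$ and $g_f=(\ell_f-a)\mathbf 1_Z$, so that $|g_f|\le B$. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that, for bounded $F$,
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=n\int\mathbb EF(z,\Pi+z)\,d\nu(z).$$
Applied conditionally on $\Pi'$, it gives $\mathbb E\sum_{z\in\Pi}g_{\hat f}(z)=n\int_Z(a^+-a)\,d\nu$. Also $\mathbb Eg_{\hat f}(z)=0$ and $\mathbb Eg_{\hat f}(z)^2=V(z)\mathbf 1_Z(z)$. Therefore
$$n\int_Z(a-a^+-\gamma V)\,d\nu=\mathbb E\Big[n\int(g_{\hat f}-\gamma g_{\hat f}^2)\,d\nu-\sum_{z\in\Pi}g_{\hat f}(z)\Big].$$

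Bound the bracket by its supremum over $f$. By Jensen's inequality, replacing $n\int\cdot\,d\nu$ by a sum over an independent copy $\tilde\Pi$ can only increase the expectation. The union of $\Pi$ and $\tilde\Pi$ consists of $k\sim\mathrm{Poisson}(2n)$ points $z_i$. Independent uniform signs $\varepsilon_i$ record which process each came from. The right side is thus at most
$$\mathbb E\sup_f\sum_{i=1}^k\psi_{\varepsilon_i}(g_f(z_i)),\qquad\psi_\varepsilon(g)=\varepsilon\big(g-\tfrac\gamma2g^2\big)-\tfrac\gamma2g^2.\tag{6}$$

Condition on the points, with $k\ge1$. The logit of $f$ lies in $[-B,B]$, and the loss is 1-Lipschitz in the logit. Divide $[-B,B]$ into $k$ equal cells. Sauer's lemma, applied to the $k(k-1)$ point–threshold pairs, shows that $\mathcal F$ has at most $k^{2d}$ cell patterns on the points. Choose one representative per pattern. Then every $f$ has a representative whose losses are within $2B/k$ of its own at all the points.

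Each $\psi_\varepsilon$ is $1.2$-Lipschitz on $[-B,B]$, so passing to representatives costs at most $2.4B$. For $\lambda=1/(12B)$ and $|g|\le B$,
$$\mathbb E_\varepsilon e^{\lambda\psi_\varepsilon(g)}\le\exp\big(\tfrac12\lambda^2(1.05g)^2-\tfrac12\lambda\gamma g^2\big)\le1.$$
The expected maximum over representatives is therefore at most $\lambda^{-1}\log k^{2d}$. Since $\mathbb E\log\max\{k,1\}\le\log(1+2n)$, expression (6) is at most $24BD+2.4B\le27BD$.

For the last claim, use the same representatives on $\Pi+\Pi'$. The sub-Gaussian maximal inequality bounds the conditional expectation by $2B\sqrt{kd\log\max\{k,1\}}+2B$. By Cauchy–Schwarz, its mean is at most $2B\sqrt{2nD}+2B\le5B\sqrt{nD}$. ∎

**Lemma 3 (Decoys for the MLE Oracle).** *Let $\mathcal H$ consist of the vectors with at most $\Delta$ nonzero entries. Put $\epsilon=1-\rho$ and $\Lambda=\log\frac1{4\alpha}$. If $\epsilon\Lambda\ge4\log2$, then the hiding hypothesis of Proposition 1 holds for nonnegative weights, with $\delta=Ne^{-\epsilon\Delta/16}$.*

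*Proof.* Subtract constants so that $W_x(0)=0$. Let $w_x$ be the larger of the two label weights at $x$. Both signs score at most $w_x\log2$. The sign opposing the heavier label scores at most
$$w_x\log(2\alpha)+w_x\log2=-\Lambda w_x.$$
Call that sign *wrong*, breaking ties arbitrarily.

List $R_u$ as $x_1,x_2,\dots$ in decreasing order of weight. Let $\chi_i$ indicate that $x_i$ is locked at $u$ and that $s_u(x_i)$ is wrong. These indicators are independent Bernoulli$(\epsilon/2)$ variables. By Chernoff's bound and a union bound, with probability at least $1-\delta$,
$$\sum_{i\le r}\chi_i\ge\epsilon r/4\qquad\text{whenever }\Delta\le r\le|R_u|.$$

Choose the decoy that takes the best of the three values at each of the first $\Delta$ points, and is zero elsewhere. By (E2), any member of $\mathcal E_u$ outscores it by at most
$$\sum_iw_{x_i}c_i,\qquad c_i=\mathbf 1\{i>\Delta\}\log2-\Lambda\chi_i.$$
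On the event above, every partial sum of the $c_i$ is nonpositive. The weights are nonnegative and decreasing, so summation by parts shows that the total is nonpositive. ∎

The last proof splits a Rademacher sum into a head and a tail, in the manner of Montgomery-Smith (1990).

**Lemma 4 (Decoys for the Signed Oracle).** *For each integer $r\ge1$ there is a set $\mathcal H\subseteq\{-1,1\}^N$ with $|\mathcal H|\le(2N)^{12r}$ and the following property. Suppose that $k>0$ and*
$$|\mathcal G|\le2^d,\qquad1024k\le d,\qquad\sqrt{dk}\le r\le d,\qquad\rho\le\frac r{128d}.$$
*Then the hiding hypothesis of Proposition 1 holds for arbitrary weights, with $\delta=4e^{-k}$.*

*Proof.* **The decoys.** Identify the points with distinct elements of a field of characteristic two and size at most $2N$. Evaluate a uniformly random polynomial of degree less than $2r$, and turn one fixed bit of each value into a sign. These signs are uniform and $2r$-wise independent. Their support $\mathcal H_0$ is closed under negation and has at most $(2N)^{2r}$ members. Let $\mathcal H$ consist of all sign vectors within Hamming distance $10r$ of $\mathcal H_0$.

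All members of $\mathcal G$ are now sign vectors, so $W_x(g(x))=w_xg(x)$ up to a constant. Call the $10r$ points of $R_u$ with largest $|w_x|$ the *head*, and the rest the *tail*. If the tail is empty or has zero weight, some decoy is optimal and we are done. Otherwise let $\theta>0$ be the smallest $|w_x|$ in the head, and put $\Sigma^2=\sum_{\rm tail}w_x^2$.

**The best decoy.** Expand the $2r$-th moment of the tail score under the $2r$-wise independent signs. All nonvanishing terms are nonnegative. Keeping only those in which $r$ distinct points each appear twice, the moment is at least
$$(2r-1)!!\,(\Sigma^2-r\theta^2)_+^r\ge(r/e)^r(\Sigma^2-r\theta^2)_+^r.$$
Since $\mathcal H_0$ is closed under negation, some member has tail score at least $\frac12(\sqrt r\,\Sigma-r\theta)$. Correcting it on the head gives a decoy with score at least
$$\sum_{\rm head}|w_x|+\tfrac12\sqrt r\,\Sigma-\tfrac12r\theta.\tag{7}$$

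**The members of $\mathcal E_u$.** Each of the following events fails with probability at most $e^{-k}$.

1. *At least $10r/8$ head points are locked at $u$ with $w_xs_u(x)<0$.* Each head point does so independently with probability $(1-\rho)/2\ge1/4$. Apply Chernoff's bound, using $r\ge32k$.

2. *The tail points free at $u$ satisfy $\sum w_x^2\le2\rho\Sigma^2+k\theta^2$.* Apply Markov's inequality, using $\mathbb E\exp\big(\sum_{\rm tail}\xi_u(x)w_x^2/\theta^2\big)\le\exp(2\rho\Sigma^2/\theta^2)$.

3. *The tail points locked at $u$ satisfy $\sum w_xs_u(x)\le\sqrt{2k}\,\Sigma$.* This is Hoeffding's inequality in $\zeta_u$.

4. *Every $g\in\mathcal E_u$ satisfies $\sum w_xg(x)\le\big(4d\sum w_x^2\big)^{1/2}$, with both sums over the tail points free at $u$.* Condition on everything except $\zeta_u$. By (E3), these are at most $2^d$ fixed Rademacher sums. Hoeffding's inequality and a union bound give failure probability at most $2^de^{-2d}\le e^{-k}$.

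On all four events, (E2) shows that every member of $\mathcal E_u$ scores at most
$$\sum_{\rm head}|w_x|-\tfrac52r\theta+\big(\sqrt{2k}+\sqrt{8d\rho}\big)\Sigma+2\sqrt{dk}\,\theta.$$
The hypotheses give $\sqrt{2k}\le\sqrt r/4$, $\sqrt{8d\rho}\le\sqrt r/4$ and $\sqrt{dk}\le r$. This score is therefore at most (7), so $u$ is hidden. ∎
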